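\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Ib}{\mathbf I}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\clip}{\mathrm{clip}}

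\title{Locally Minimax Regret for Reinforcement Learning\\ with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instance-dependent regret bounds for linear Markov decision processes (MDPs) are usually stated in terms of the minimal sub-optimality gap, which can vanish even on easy instances. We compete with a benchmark that is defined on every instance. Let $\cL_K(M)$ be the regret over $K$ episodes of the best learner that is given the transition kernel of $M$ and is told that the reward is one of two candidates, for the hardest pair of candidates centered at the reward of $M$. We give a polynomial-time algorithm that receives neither piece of information and has regret $\tilde O(d^6H^5\cL_K(M)+d^7H^7)$ on every linear MDP and for every $K$. Here $d$ is the feature dimension and $H$ is the episode length. There is no gap, uniqueness or reachability assumption, and no instance-dependent burn-in. An explicit formula for the benchmark shows that the same algorithm adapts to gaps, margin conditions and informative actions. We also show that linearity of the transitions is essential. Under linear Bellman completeness and linear $Q^\pi$-realizability together, every algorithm can be worse than the benchmark by a factor exponential in $H$.
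\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in large state spaces relies on function approximation, and the linear MDP \citep{jin2020} is its basic theoretical model. The worst-case regret in this model grows as $\sqrt K$ with the number of episodes $K$. \citet{he2021} asked whether the structure of the instance permits better bounds. They proved that LSVI-UCB has regret $\tilde O(d^3H^5/\gap_{\min})$, where $\gap_{\min}$ is the smallest positive sub-optimality gap. Later work has brought the leading term down to $\tilde O(d^2H^3/\gap_{\min})$ \citep{zhang2026}.

The minimal gap, however, does not determine the difficulty of an instance. In a continuous state space it is typically zero, since action values cross where the optimal action changes. Even a tiny gap is harmless if some other part of the MDP reveals its sign cheaply. The asymptotic theory of \citet{graves1997} accounts for such effects, but its finite-time versions contain further instance-dependent terms, which can dominate at the value of $K$ of interest.

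RL adds an obstacle that bandits do not have, because the learner does not know where the information is. Suppose that an action costs $p$ and leads with probability $p$ to a state that reveals the optimal policy. A learner who knows this pays $O(1)$ in total. A learner who estimates transition probabilities to accuracy $n^{-1/2}$ from $n$ trials needs $p^{-2}$ trials to evaluate the action, and pays $1/p$. This leads to the following question:
\begin{center}
\emph{Can one efficient algorithm, without knowing the transitions, match the local difficulty\\ of every linear MDP at every finite number of episodes?}
\end{center}

We show that it can, up to a factor polynomial in $d$, $H$ and $\log K$. We measure local difficulty by the \emph{two-point regret} $\cL_K(M)$, the regret of a learner who knows the transitions and only has to decide between two reward functions centered at that of $M$. Our results are as follows.
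\begin{itemize}
\item We give a polynomial-time algorithm with regret $\tilde O(d^6H^5\cL_K(M)+d^7H^7)$ on every linear MDP (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Thus learning the whole transition kernel and the whole reward costs only polynomially more than deciding between two rewards under a known kernel.
\item We describe $\cL_K(M)$ by an explicit ratio of regret to information (Theorem~\ref{thm:two}). The ratio yields $\sqrt K$ regret in general, polylogarithmic regret under a gap along optimal trajectories, and fast rates on instances with $\gap_{\min}=0$ (Proposition~\ref{prop:rates}). Every algorithm with a $\mathrm{polylog}(K)/\gap_{\min}$ guarantee has regret $\Omega(\sqrt K)$ on an instance where ours is polylogarithmic (Theorem~\ref{thm:gap}).
\item We prove that no such guarantee is possible for MDPs that are both linear Bellman complete and linearly $Q^\pi$-realizable (Theorem~\ref{thm:bc}). These models have polynomial worst-case sample complexity, so local optimality separates them from linear MDPs.
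\end{itemize}
We have not optimized the powers of $d$ and $H$, which are larger than in the known gap-dependent bounds. The gain is in the dependence on the instance and on $K$.

\medskip\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $[x]_+=\max\{x,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The projection of $x$ onto $[-L,L]$ is $\clip_L(x)$, and $\|A\|$ is the operator norm. The letter $c$ denotes absolute constants that may change between occurrences. The notation $\tilde O$ hides powers of $\log(dHK/\delta)$ and nothing else.

\section{Related Work}

\noindent\textbf{Gap-dependent regret.}
\citet{simchowitz2019} and \citet{dann2021} proved finite-time gap-dependent bounds for tabular MDPs. \citet{he2021} gave the first such bounds for linear and linear mixture MDPs. \citet{papini2021} obtained constant regret under a gap and a spanning condition on the optimal features, and \citet{zhang2024} obtained a high-probability constant bound under a gap alone. \citet{zhang2026} proved the bound $\tilde O(d^2H^3/\gap_{\min}+d^6H^5)$ and the lower bound $\Omega(dH^3\log K/\gap_{\min})$. All these upper bounds for linear models are vacuous when $\gap_{\min}=0$. In contextual bandits, margin conditions are a standard substitute for a gap \citep{goldenshluger2013}.

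\medskip\noindent\textbf{Instance optimality.}
\citet{graves1997} and \citet{dong2023} characterized the optimal coefficient of $\log K$ as $K\to\infty$. For linear bandits, \citet{lattimore2017} showed that optimism does not attain it, and \citet{kirschner2021} attained it by information-directed sampling. The closest work to ours in aim is that of \citet{wagenmaker2023}. They attain the Graves--Lai coefficient in finite time for general model classes, assuming a unique optimal decision and with additive terms that depend on quantities such as the minimal gap. We give up the exact constant and obtain a polynomial-time algorithm whose additive term does not depend on the instance. \citet{wagenmaker2022pedel} gave instance-dependent bounds for policy identification in linear MDPs. Benchmarks based on the hardest local alternative come from statistics and optimization \citep{cai2015,chatterjee2016}. Ratios and differences of regret and information underlie information-directed sampling \citep{russo2014} and the decision-estimation coefficient \citep{foster2021}. The usual upper bounds there take a supremum over reference models, whereas ours is evaluated at the true model.

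\medskip\noindent\textbf{Linear function approximation.}
Our algorithm uses several known ideas. Perturbing the least-squares solution is due to \citet{osband2016}. The view of estimated values as exact values for a perturbed reward appears in \citet{zanette2021}. Running minima of rarely updated optimistic estimates were used by \citet{he2023}. Weighting a sample by the inverse of its own uncertainty appears in \citet{he2022,he2023}, and is an online form of $\ell_1$ Lewis weights \citep{cohen2015,woodruff2023}. Our exploration lemma is related to the first-order regret bound of \citet{wagenmaker2022first}, but it has to allow negative rewards. Polynomial sample complexity under linear Bellman completeness and under linear $Q^\pi$-realizability is due to \citet{zanette2020} and \citet{weisz2023}, respectively.

\section{Preliminaries}

An episodic MDP $M$ has a measurable state space, a finite action set $\mathcal A$, an episode length $H$, an initial distribution $\nu$, transition kernels $\PP_h$ and mean rewards $r_h(s,a)\in[0,1]$. A policy $\pi$ maps a step and a state to an action. Before episode $k$ the learner chooses a policy $\pi_k$, possibly at random. It then observes $s_1^k\sim\nu$ and, at each step, a reward $y_h^k$ and a next state $s_{h+1}^k\sim\PP_h(\cdot|s_h^k,a_h^k)$. The noise $y_h^k-r_h(s_h^k,a_h^k)$ is conditionally centered and $1$-sub-Gaussian. In Definition~\ref{def:two} and in all lower bounds it is independent standard Gaussian. We write $\PP_hf(s,a)=\int f(s')\,\PP_h(\mathrm ds'|s,a)$.

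\begin{assumption}[Linear MDP, \citealp{jin2020}]\label{asm:linear}
There is a known feature map with $\|\phi(s,a)\|_2\le1$, and there are unknown vectors $\theta_h\in\RR^d$ and unknown $\RR^d$-valued measures $\mu_h$, such that
\[
r_h(s,a)=\la\phi(s,a),\theta_h\ra,\qquad \PP_hf(s,a)=\la\phi(s,a),\mu_hf\ra
\]
for every bounded $f$, where $\mu_hf=\int f\,\mathrm d\mu_h$. Moreover $\|\theta_h\|_2\le\sqrt d$ and $\|\mu_hf\|_2\le\sqrt d\,\|f\|_\infty$.
\end{assumption}

We abbreviate $\phi_h=\phi(s_h,a_h)$ and $\phi_h^k=\phi(s_h^k,a_h^k)$. Let
\[
J(\pi)=\EE_\pi\sum_{h=1}^Hr_h(s_h,a_h),\qquad J^*=\max_\pi J(\pi),\qquad \Delta(\pi)=J^*-J(\pi),
\]
and $\Reg(K)=\sum_{k=1}^K\Delta(\pi_k)$. With $V^*$ and $Q^*$ the optimal value functions, $\gap_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, and $\gap_{\min}$ is the infimum of the positive gaps. Telescoping gives $\Delta(\pi)=\EE_\pi\sum_h\gap_h(s_h,a_h)$.

Fix $K$ and $\delta\in(0,1)$. For a sufficiently large absolute constant $c_1$, put
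\[
\iota=\log(4dHK/\delta),\qquad R=c_1dH^2\sqrt\iota .
\]
For $u=(u_1,\dots,u_H)\in\RR^{dH}$, let $|u|=\max_h\|u_h\|_2$, and let $M^u$ be $M$ with reward parameters $\theta_h+u_h$. The value of $\pi$ in $M^u$ is $J(\pi)+\Phi_u(\pi)$, where $\Phi_u(\pi)=\EE_\pi\sum_h\la\phi_h,u_h\ra$. We write $J_u^*$ and $\Delta_u(\pi)$ for the optimal value and the sub-optimality in $M^u$.

\begin{definition}[Two-point regret]\label{def:two}
The two-point regret of $M$ is
\[
\cL_K(M)=\sup_{|u|\le R}\ \inf_{\text{algorithms}}\ \max\big\{\EE_{M^{u}}[\Reg(K)],\ \EE_{M^{-u}}[\Reg(K)]\big\}.
\]
\end{definition}

The algorithm in this definition is chosen after $M$ and $u$. It knows $\nu$, all transition kernels and both candidate rewards. The mean rewards of $M^{\pm u}$ are allowed to leave $[0,1]$. Asymptotic lower bounds commonly allow all reward parameters in $\RR^d$ \citep{lattimore2017,papini2021}, and we need only those within distance $R$.

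\begin{definition}[Local complexity]\label{def:C}
Let
\[
\omega(u)=J^*_u+J^*_{-u}-2J^*,\qquad \cI_u(\pi)=\EE_\pi\sum_{h=1}^H\min\{1,\la\phi_h,u_h\ra^2\}.
\]
For $k\in[K]$, the local complexity of $M$ is
\[
C_k(M)=\sup_{|u|\le R}\ \inf_\pi\ \frac{\omega(u)+2\Delta(\pi)}{1/k+\cI_u(\pi)}.
\]
\end{definition}

The quantity $\cI_u(\pi)$ measures how much one episode of $\pi$ reveals about the sign of $u$. The numerator is the total regret of that episode in the two candidates:
\begin{equation}\label{eq:sum}
\Delta_u(\pi)+\Delta_{-u}(\pi)=\omega(u)+2\Delta(\pi).
\end{equation}
Taking $\pi$ optimal for $M$ shows that $\omega(u)\ge0$.

\section{Locally Minimax RL in Linear MDPs}

\subsection{Algorithm}

Algorithm~\ref{alg:main} maintains a price $\lambda$, the regret it is willing to pay for one unit of information. It uses the parameters
\[
\beta=c_2d^4H^3\iota^3,\qquad B=30dH\iota\beta,
\]
where the absolute constant $c_2$ is sufficiently large given $c_1$. Let $e^0=0$, let $e^1,\dots,e^{2dH}$ be the signed coordinate vectors of $\RR^{dH}$, and let $e_h^m\in\RR^d$ be the $h$-th block of $e^m$.

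The algorithm runs in epochs. Each epoch begins with $2dH+1$ runs of least-squares value iteration, none of which has a bonus. Run $0$ is unperturbed and produces estimated gaps $g^0$. The other runs are perturbed, and their gaps $g^m$ serve as an observable certificate of the regret. The epoch then tries to maximize the information $b$ minus the cost $g^0/\lambda$. It ends when enough information has been collected, or when the certificate shows that the price is too low.

\begin{algorithm}[t]
\caption{Least-Squares Value Iteration with Information Pricing (LSVI-IP)}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\lambda\leftarrow R$
\WHILE{fewer than $K$ episodes have been played}
\STATE Begin an epoch. Set $\Lambda_h=\Ib+\sum_i\phi_h^i(\phi_h^i)^\top$, where $i$ ranges over all earlier episodes
\FOR{$m=0,\dots,2dH$ and $h=H,\dots,1$, with $V_{H+1}^m=0$,}
\STATE $w_h^m=\Lambda_h^{-1}\sum_i\phi_h^i\big[y_h^i+V_{h+1}^m(s_{h+1}^i)\big]+\frac R6\Lambda_h^{-1/2}e_h^m$
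\STATE $Q_h^m(s,a)=\clip_{2(H-h+1)}\la\phi(s,a),w_h^m\ra$, \quad $V_h^m(s)=\max_aQ_h^m(s,a)$
\STATE $g_h^m(s,a)=V_h^m(s)-Q_h^m(s,a)$
\ENDFOR
\STATE $b_h(s,a)=\min\{1,R^2\|\phi(s,a)\|^2_{\Lambda_h^{-1}}\}$
\STATE Run a fresh copy of Algorithm~\ref{alg:explore} with $\rho_h=b_h-g_h^0/\lambda$. Stop after episode $K$, or after the first episode at which the sums over the current epoch satisfy
\[
\text{(i)}\ \ \sum_{k,h}\|\phi_h^k\|^2_{\Lambda_h^{-1}}\ge1\qquad\text{or}\qquad\text{(ii)}\ \ \max_m\sum_{k,h}g_h^m(s_h^k,a_h^k)>50\lambda B
\]
\STATE If (ii) holds, set $\lambda\leftarrow2\lambda$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The maximization is itself an RL problem, with a known reward $\rho$ and unknown transitions. It is solved by Algorithm~\ref{alg:explore}. A $\sqrt K$ error here would be too large, since the information may lie behind rare transitions. Algorithm~\ref{alg:explore} therefore weights each sample by the inverse of its uncertainty, which makes the sum of its bonuses polylogarithmic.

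\begin{algorithm}[t]
\caption{Exploration with a known reward $\rho$}\label{alg:explore}
\begin{algorithmic}[1]
\STATE $F_h^0\equiv H-h$ for all $h\in[H]$
\FOR{stage $j=1,2,\dots$}
\STATE $\Sigma_h^j=\Ib+\sum_i\phi_h^i(\phi_h^i)^\top/\sigma_h^i$, where $i$ ranges over the episodes of stages $1,\dots,j-1$
\FOR{$h=H,\dots,1$, with $U_{H+1}^j=0$,}
\STATE $z_h^j=(\Sigma_h^j)^{-1}\sum_i\phi_h^i\,U_{h+1}^j(s_{h+1}^i)/\sigma_h^i$
\STATE $F_h^j(s,a)=\min\big\{F_h^{j-1}(s,a),\ \big[\la\phi(s,a),z_h^j\ra+\beta\|\phi(s,a)\|_{(\Sigma_h^j)^{-1}}\big]_+\big\}$
\STATE $U_h^j(s)=\max_a\{\rho_h(s,a)+F_h^j(s,a)\}$
\ENDFOR
\STATE Play episodes greedily with respect to $\rho_h+F_h^j$, and record $\sigma_h^i=\|\phi_h^i\|_{(\Sigma_h^j)^{-1}}$, until the sum $\sum_{i,h}\sigma_h^i$ over this stage is at least $1$
\ENDFOR
\end{algorithmic}
\end{algorithm}

All functions are evaluated only at visited states. The whole procedure uses $\mathrm{poly}(d,H,|\mathcal A|,K)$ arithmetic operations and matrix square roots.

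\subsection{Regret Analysis}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm:linear}, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\Reg(k)\le c\,d^6H^5\iota^5\big(C_k(M)+R\big)\qquad\text{for all }k\in[K].
\]
\end{theorem}

The next theorem identifies $C_K(M)$ with the two-point regret. It does not use linearity of the transitions.

\begin{theorem}\label{thm:two}
For every MDP with linear rewards,
\[
\tfrac1{16}\,C_K(M)\le\cL_K(M)\le8H\iota\,C_K(M)+3HR .
\]
\end{theorem}

Since the regret never exceeds $KH$, the two theorems give our main conclusion.

\begin{corollary}\label{cor:main}
With $\delta=1/(2K)$, Algorithm~\ref{alg:main} satisfies, on every linear MDP $M$,
\[
\EE[\Reg(K)]=\tilde O\big(d^6H^5\,\cL_K(M)+d^7H^7\big).
\]
\end{corollary}

\begin{remark}
Some polynomial factor is necessary. For $H=1$, Proposition~\ref{prop:rates} gives $C_K(M)\le4\sqrt K+8R$, while the minimax regret is $\Omega(d\sqrt K)$ for large $K$ \citep[Theorem 24.1]{lattimore2020}.
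\end{remark}

\section{Consequences and Limits}\label{sec:cons}

\subsection{Explicit Rates}

Fix a policy $\pi^*$ that is greedy with respect to $Q^*$. For $\gamma>0$, let $p(\gamma)$ be the probability that a trajectory of $\pi^*$ visits a state $s_h$ at which some action $a$ has $\phi(s_h,a)\ne\phi(s_h,\pi_h^*(s_h))$ and $\gap_h(s_h,a)<\gamma$.

\begin{proposition}\label{prop:rates}
Under Assumption~\ref{asm:linear}, the following hold.
\begin{enumerate}
\item[(a)] For every $\gamma>0$, $C_K(M)\le4\sqrt{HK\,p(\gamma)}+16H/\gamma+8R$.
\item[(b)] Suppose that $p(\gamma)\le c_0\gamma^\alpha$ for all $\gamma>0$, where $\alpha\in(0,1]$, and that $\EE_{\pi^*}[\phi_h\phi_h^\top]\succeq\kappa\Ib$ for all $h$. Then $C_K(M)\le(12c_0H^2K^{(1-\alpha)/2}+2HR)/\kappa$.
\item[(c)] Suppose that $\pi^*$ is optimal in $M^u$ whenever $|u|\le\tau$, where $\tau\in(0,1]$, and that some mixture of policies has $\EE[\phi_h\phi_h^\top]\succeq\kappa\Ib$ for all $h$. Then $C_K(M)\le4H\max\{\tau^{-2},R\}/\kappa$.
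\end{enumerate}
\end{proposition}

Part (a) gives the rate $\sqrt K$ on every instance. It gives the rate $1/\gamma$ when $p(\gamma)=0$, and the rate $K^{1/(2+\alpha)}$ when $p(\gamma)=O(\gamma^\alpha)$. Part (b) with $\alpha=1$ and part (c) give polylogarithmic regret even when $\gap_{\min}=0$. Algorithm~\ref{alg:main} attains all these rates without knowing which condition holds.

\subsection{Lower Bounds}

Corollary~\ref{cor:main} cannot come from a sharper analysis of the existing gap-dependent algorithms. The example behind the next theorem adapts that of \citet{lattimore2017}.

\begin{theorem}\label{thm:gap}
Let $1\le D\le K$. Suppose an algorithm has $\EE[\Reg(K)]\le D/\gap_{\min}$ on every linear MDP with $d=3$ and $H=1$. Then there is such an MDP with $C_K(M)\le c(D+R)$ on which the algorithm has $\EE[\Reg(K)]\ge\sqrt K/10$.
\end{theorem}

For $H=1$, LSVI-UCB is the usual optimistic linear bandit algorithm, and the hypothesis holds with $D=\mathrm{polylog}(K)$ \citep{abbasi2011,he2021}. The theorem also limits our algorithm. The quantity $\gap_{\min}$ ignores exact ties between actions with different features, whereas $p(\gamma)$ counts them. No algorithm can satisfy both Theorem~\ref{thm:main} and a $\mathrm{polylog}(K)/\gap_{\min}$ bound on all instances with such ties.

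Finally, we consider two standard relaxations of Assumption~\ref{asm:linear}. An MDP is \emph{linear Bellman complete} if $r_h+\PP_h\max_a\la\phi(\cdot,a),w\ra$ is linear in $\phi$ on the states of step $h$, for every $h$ and $w$. It is \emph{linearly $Q^\pi$-realizable} if the same is true of the action-value function $Q_h^\pi$ of every policy.

\begin{theorem}\label{thm:bc}
Let $1\le K\le2^{H-4}$. There is a family of MDPs with two actions and a common feature map of dimension $2$, all linear Bellman complete and linearly $Q^\pi$-realizable, such that every member has $C_K(M)\le8R$, and every algorithm has $\EE[\Reg(K)]\ge\sqrt K/25$ on some member.
\end{theorem}

At $K=2^{H-4}$ and $\delta=1/(2K)$, the two-point regret of this family is polynomial in $H$ by Theorem~\ref{thm:two}, while its minimax regret is exponential in $H$.

\section{Proof of the Main Results}\label{sec:proof}

This section proves Theorem~\ref{thm:main} and its key lemma. The other results are proved in Appendix~\ref{app:main}.

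\subsection{Proof of Theorem \ref{thm:main}}

Within an epoch, $\lambda$, $b$ and $g^m$ are fixed. Define
\[
\cI(\pi)=\EE_\pi\sum_hb_h(s_h,a_h),\qquad\Delta^m(\pi)=\EE_\pi\sum_hg_h^m(s_h,a_h),\qquad G=\max_\pi\{\lambda\cI(\pi)-\Delta^0(\pi)\}.
\]
The policy $\pi^m$ that is greedy with respect to $Q^m$ has $\Delta^m(\pi^m)=0$. Hence $G\ge0$. By definition,
\begin{equation}\label{eq:G}
\lambda\cI(\pi)\le G+\Delta^0(\pi)\qquad\text{for every }\pi.
\end{equation}
For the first $n$ episodes of the epoch, let $Z^m(n)=\sum_{k,h}g_h^m(s_h^k,a_h^k)$ and $\bar Z^m(n)=\sum_k\Delta^m(\pi_k)$. Throughout, $n$ is at most the length of the epoch. The proof has three steps.

\medskip\noindent\textbf{Step 1: Estimation errors are reward perturbations}

Let $u_h^m=w_h^m-\theta_h-\mu_hV_{h+1}^m$. Up to clipping, $Q^m$ is the optimal action-value function of $M^{u^m}$. Thus the error in the transitions appears as a linear perturbation of the reward under the \emph{true} transitions.

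\begin{lemma}\label{lem:perturb}
With probability at least $1-\delta/3$, the following hold in every epoch.
\begin{enumerate}
\item[(a)] $\|u_h^m\|_{\Lambda_h}\le R/4$ for all $m$ and $h$.
\item[(b)] There is a probability vector $(q_m)_{m\ge1}$ with $u^0+\sum_{m\ge1}q_mu^m=0$.
\item[(c)] For each $m$ there is a function $J^m$ on policies such that, for every $\pi$,
\[
\Delta^m(\pi)=J^m(\pi^m)-J^m(\pi),\qquad|J^m(\pi)-J(\pi)-\Phi_{u^m}(\pi)|\le\lambda\cI(\pi)/4 .
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Step 2: A two-sided certificate}

The perturbed gaps bound the regret at any price, and they are small once the price exceeds the local complexity. The complexity here is that of the true model. We never need to control the complexity of an estimated model.

\begin{lemma}\label{lem:cert}
On the event of Lemma~\ref{lem:perturb}, in every epoch and for every policy $\pi$,
\begin{equation}\label{eq:sound}
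2\Delta(\pi)\le\tfrac32\Delta^0(\pi)+\sum_{m\ge1}q_m\Delta^m(\pi)+G .
\end{equation}
If $k\in[K]$ and $\lambda>2C_k(M)$, then also
\begin{equation}\label{eq:complete}
\Delta^m(\pi)\le4\Delta^0(\pi)+9G+3\lambda/k\qquad\text{for all }m .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:perturb}(b) and (c), the function $J^0+\sum_{m\ge1}q_mJ^m$ differs from $2J$ by at most $\lambda\cI/2$. Evaluating at $\pi^*$ and $\pi$, and using $\Delta^m(\pi^*)\ge0$, we get
\[
2\Delta(\pi)\le\Delta^0(\pi)-\Delta^0(\pi^*)+\sum_{m\ge1}q_m\Delta^m(\pi)+\tfrac\lambda2\big(\cI(\pi)+\cI(\pi^*)\big).
\]
Applying \eqref{eq:G} to $\pi$ and $\pi^*$ proves \eqref{eq:sound}.

Let $W=\max_m\omega(4u^m)$. Use any policy $\pi'$ to bound $J^*_{4u^m}$ from below, and any policy $\pi$ to bound $J^*_{-4u^m}$ from below. This gives
\[
4\big(\Phi_{u^m}(\pi')-\Phi_{u^m}(\pi)\big)\le W+\Delta(\pi)+\Delta(\pi').
\]
The same holds with $\pi$ and $\pi'$ exchanged, so Lemma~\ref{lem:perturb}(c) yields
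\begin{equation}\label{eq:compare}
\big|\Delta^m(\pi)-\Delta^m(\pi')-\Delta(\pi)+\Delta(\pi')\big|\le\tfrac14\big(W+\Delta(\pi)+\Delta(\pi')+\lambda\cI(\pi)+\lambda\cI(\pi')\big).
\end{equation}
Take $m=0$ and $\pi'=\pi^0$, and bound both information terms by \eqref{eq:G}. We obtain $3\Delta^0(\pi)\le5\Delta(\pi)+W+2G$. By \eqref{eq:G} again,
\begin{equation}\label{eq:info}
\lambda\cI(\pi)\le2\Delta(\pi)+W+2G\qquad\text{for every }\pi .
\end{equation}

Next let $u=4u^m$ attain $W$. Lemma~\ref{lem:perturb}(a) and $\Lambda_h\succeq\Ib$ give $|u|\le R$ and $\cI_u\le\cI$. Since $\lambda/2>C_k(M)$, some policy $\pi^\circ$ satisfies
\[
W+2\Delta(\pi^\circ)\le\frac\lambda2\Big(\frac1k+\cI(\pi^\circ)\Big)\le\frac\lambda{2k}+\Delta(\pi^\circ)+\frac W2+G,
\]
where the second inequality is \eqref{eq:info}. Therefore
\begin{equation}\label{eq:W}
W\le\lambda/k+2G .
\end{equation}

Now take $m=0$ and $\pi'=\pi^*$ in \eqref{eq:compare}. Bound $\lambda\cI(\pi)$ by \eqref{eq:G} and $\lambda\cI(\pi^*)$ by \eqref{eq:info}. This gives $3\Delta(\pi)\le5\Delta^0(\pi)+2W+3G$, so $\Delta(\pi)\le2\Delta^0(\pi)+W+G$. Finally, take any $m$ and $\pi'=\pi^m$ in \eqref{eq:compare}, and bound both information terms by \eqref{eq:info}:
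\[
\Delta^m(\pi)\le\tfrac74\Delta(\pi)-\tfrac14\Delta(\pi^m)+\tfrac34W+G\le4\Delta^0(\pi)+3W+3G .
\]
Substituting \eqref{eq:W} proves \eqref{eq:complete}.
\end{proof}

\noindent\textbf{Step 3: The cost of an epoch}

It remains to control $G$ and $\Delta^0$. The following is our key technical lemma. Its bound does not grow with $n$ and holds at every price.

\begin{lemma}\label{lem:explore}
With probability at least $1-\delta/3$, in every epoch and for every $n$,
\[
nG+Z^0(n)\le\lambda B .
\]
\end{lemma}

We also need to compare the observed certificates with their means.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/3$, in every epoch and for all $m$ and $n$,
\[
\bar Z^m(n)\le2Z^m(n)+\lambda B,\qquad Z^m(n)\le2\bar Z^m(n)+\lambda B .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the events of Lemmas~\ref{lem:perturb}, \ref{lem:explore} and \ref{lem:conc}, and fix $k\in[K]$. In every epoch, $nG\le\lambda B$ and $\bar Z^0(n)\le3\lambda B$.

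We first bound the price. Suppose that an epoch has $\lambda>2C_k(M)$. For $n\le k$, summing \eqref{eq:complete} gives $\bar Z^m(n)\le12\lambda B+9\lambda B+3\lambda\le24\lambda B$. Hence $Z^m(n)\le49\lambda B$, and rule (ii) does not fire. Every price used in the first $k$ episodes is therefore at most $\bar\lambda=\max\{R,4C_k(M)\}$.

We next bound the regret of an epoch at any price. One episode adds at most $4H^2\le\lambda B$ to $Z^m$, so rule (ii) ensures $Z^m(n)\le51\lambda B$. Thus $\bar Z^m(n)\le103\lambda B$. Summing \eqref{eq:sound} shows that the regret of the epoch is at most $55\lambda B$.

For $A\succeq0$ we have $\det(\Ib+A)\ge1+\operatorname{tr}A$. An epoch ended by rule (i) therefore at least doubles $\prod_h\det\Lambda_h$. This product lies in $[1,(1+K)^{dH}]$, so there are at most $2dH\iota$ such epochs. The epochs ended by rule (ii) have geometrically increasing prices, whose sum is at most $2\bar\lambda$. At most one further epoch meets the first $k$ episodes. Hence
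\[
\Reg(k)\le55B\bar\lambda\,(2dH\iota+3)\le c\,d^6H^5\iota^5\big(C_k(M)+R\big).\qedhere
\]
\end{proof}

\subsection{Proof of the Key Technical Lemma}

\begin{proof}[Proof of Lemma \ref{lem:explore}]
There are at most $K$ epochs. We condition on the history at the start of one epoch, which fixes $\rho$, and prove the claim with failure probability $\delta/(3K)$. Number the episodes of the epoch by $i=1,2,\dots$, and let $j(i)$ be the stage of episode $i$.

\medskip\noindent\emph{Deterministic properties.}
We have $\rho_h\le1$. We also have $\max_a\rho_h(s,a)\ge0$, because $\min_ag_h^0(s,a)=0$. Hence $0\le U_h^j\le H-h+1$. By construction, $F_h^j$ and $U_h^j$ are non-increasing in $j$.

Since $\la\phi,\mu_h1\ra=1$, no feature is zero, and $0<\sigma_h^i\le1$. Moreover $\|\phi_h^i\|_2/\sigma_h^i\le\|\Sigma_h^{j(i)}\|^{1/2}$. If stage $j$ has $n_j$ episodes, then
\[
\|\Sigma_h^{j+1}\|\le\|\Sigma_h^j\|+n_j\|\Sigma_h^j\|^{1/2}\le\big(\|\Sigma_h^j\|^{1/2}+n_j\big)^2 .
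\]
Here $\Sigma_h^{j+1}$ is defined by the same formula after the last stage. It follows that $\|\Sigma_h^j\|^{1/2}\le K+1$ and $\|\phi_h^i\|_2/\sigma_h^i\le K+1$.

Let $x_{j,h}$ be the sum of $\sigma_h^i$ over stage $j$. The stopping rule of a stage gives $x_{j,h}\le2$, so $x_{j,h}\le2\log(1+x_{j,h})$. By the choice of weights, $(\Sigma_h^j)^{-1}(\Sigma_h^{j+1}-\Sigma_h^j)$ has trace $x_{j,h}$. Thus $\det\Sigma_h^{j+1}\ge(1+x_{j,h})\det\Sigma_h^j$. This proves the first of the two bounds
\begin{equation}\label{eq:potential}
\sum_{i,h}\sigma_h^i\le4dH\log(K+1)\le4dH\iota,\qquad\sum_{i,h}b_h(s_h^i,a_h^i)\le R^2+H .
\end{equation}
The second follows from rule (i) and $b_h\le1$. The first bound also shows that there are at most $N=\lfloor5dH\iota\rfloor$ stages.

\medskip\noindent\emph{Concentration.}
Let $\cU_{H+1}=\{0\}$. For $h\le H$, let $\cU_h$ consist of the functions
\[
s\mapsto\max_a\Big\{\rho_h(s,a)+\min\Big(H-h,\ \min_{l\le N}\big[\la\phi(s,a),z_l\ra+\beta\|\phi(s,a)\|_{A_l}\big]_+\Big)\Big\},
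\]
where $\|z_l\|_2\le KH$ and $0\preceq A_l\preceq\Ib$. These functions take values in $[0,H]$. For $j\ge j(i)$ we have $\Sigma_h^j\succeq\Sigma_h^{j(i)}$, and therefore
\begin{equation}\label{eq:unit}
\|\phi_h^i/\sigma_h^i\|_{(\Sigma_h^j)^{-1}}\le1 .
\end{equation}
Hence $\|z_h^j\|_2\le\|z_h^j\|_{\Sigma_h^j}\le KH$, and $U_h^j\in\cU_h$. Cover each $z_l$ to accuracy $1/(2K)$ and each $A_l$ to Frobenius accuracy $(2K\beta)^{-2}$. This gives a $1/K$-net of $\cU_h$ in the supremum norm, with log-cardinality at most $cNd^2(\iota+\log\beta)$.

For $f\in\cU_{h+1}$ and $\|v\|_2\le1$, define
\[
\epsilon_h^i(f)=f(s_{h+1}^i)-\PP_hf(s_h^i,a_h^i),\qquad X_h^i(f,v)=\clip_1\big(\la v,\phi_h^i\ra/\sigma_h^i\big)\,\epsilon_h^i(f).
\]
For fixed $h,f,v$, these are martingale differences bounded by $H$, with conditional variance at most $H\,\PP_hf(s_h^i,a_h^i)$. Apply Lemma~\ref{lem:freedman} with $\eta=1/(60dH^2\iota)$. Take a union bound over $h$, over the net of $\cU_{h+1}$, and over a net of the unit ball of accuracy $1/(HK(K+1))$. With probability at least $1-\delta/(6K)$, for all $n,h,f,v$,
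\begin{equation}\label{eq:uniform}
\Big|\sum_{i\le n}X_h^i(f,v)\Big|\le\eta H\sum_{i\le n}\PP_hf(s_h^i,a_h^i)+c\,d^4H^3\iota^2(\iota+\log\beta).
\end{equation}
Passing from the nets to all $f$ and $v$ costs at most $4$, which is included in the last term.

Next define
\[
Y_h=\sum_{i\le n}U_h^{j(i)}(s_h^i),\qquad S_h=\sum_{i\le n}\PP_hU_{h+1}^{j(i)}(s_h^i,a_h^i),\qquad S_0=\sum_{i\le n}\EE_{s\sim\nu}U_1^{j(i)}(s).
\]
The terms of $S_{h-1}$ are the conditional means of the terms of $Y_h$, which lie in $[0,H]$. Apply Lemma~\ref{lem:freedman} with parameter $1/(H(H+1))$ in place of $\eta$. With probability at least $1-\delta/(6K)$, for all $n$ and $h$,
\begin{equation}\label{eq:mult}
S_{h-1}\le(1+1/H)\,Y_h+8H^2\iota .
\end{equation}

\noindent\emph{Induction over stages.}
Assume \eqref{eq:uniform} and \eqref{eq:mult}. We claim that for every stage $j$ and all $h,s,a$,
\begin{equation}\label{eq:opt}
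\PP_hU_{h+1}^j(s,a)\le F_h^j(s,a)\le\PP_hU_{h+1}^j(s,a)+2\beta\|\phi(s,a)\|_{(\Sigma_h^j)^{-1}} .
\end{equation}
Suppose that \eqref{eq:opt} holds for the stages of the first $n$ episodes. Since the actions are greedy,
\[
Y_h+\frac1\lambda\sum_{i\le n}g_h^0(s_h^i,a_h^i)\le S_h+\sum_{i\le n}\big(b_h(s_h^i,a_h^i)+2\beta\sigma_h^i\big).
\]
Put $T_h=S_h+\lambda^{-1}\sum_{h'>h}\sum_{i\le n}g_{h'}^0(s_{h'}^i,a_{h'}^i)$, so that $T_H=0$. By \eqref{eq:mult} and $g^0\ge0$,
\[
T_{h-1}\le\Big(1+\frac1H\Big)\Big(T_h+\sum_{i\le n}\big(b_h(s_h^i,a_h^i)+2\beta\sigma_h^i\big)\Big)+8H^2\iota .
\]
Unroll this recursion and use \eqref{eq:potential}. For $c_2\ge c_1^2+9$ and $0\le h\le H$,
\begin{equation}\label{eq:T}
S_h\le T_h\le\mathrm e\,\big(R^2+H+8dH\iota\beta+8H^3\iota\big)\le B .
\end{equation}

Now suppose that stage $j$ starts after these $n\ge0$ episodes, and let $f=U_{h+1}^j$. Monotonicity in $j$ and \eqref{eq:T} give $\sum_{i\le n}\PP_hf(s_h^i,a_h^i)\le S_h\le B$. By Assumption~\ref{asm:linear},
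\[
z_h^j-\mu_hf=(\Sigma_h^j)^{-1}\Big(\sum_{i\le n}\frac{\phi_h^i}{\sigma_h^i}\,\epsilon_h^i(f)-\mu_hf\Big).
\]
If $\|v\|_{\Sigma_h^j}\le1$, then $\|v\|_2\le1$, and the clipping in $X_h^i(f,v)$ is inactive by \eqref{eq:unit}. Take the supremum over such $v$ in \eqref{eq:uniform}. Since $\eta HB=\beta/2$, we obtain
\[
\|z_h^j-\mu_hf\|_{\Sigma_h^j}\le H\sqrt d+\beta/2+c\,d^4H^3\iota^2(\iota+\log\beta)\le\beta
\]
for sufficiently large $c_2$. The second argument of the minimum defining $F_h^j$ therefore satisfies both inequalities in \eqref{eq:opt}. The first argument satisfies the lower one: for $j>1$ we have $F_h^{j-1}\ge\PP_hU_{h+1}^{j-1}\ge\PP_hU_{h+1}^j$, and $F_h^0=H-h\ge\PP_hU_{h+1}^1$. This proves \eqref{eq:opt} for all stages, and hence \eqref{eq:T} for all $n$.

By \eqref{eq:opt}, $U_h^j(s)\ge\rho_h(s,a)+\PP_hU_{h+1}^j(s,a)$ for every action $a$. Thus
\[
\EE_{s\sim\nu}U_1^j(s)\ge\max_\pi\EE_\pi\sum_h\rho_h(s_h,a_h)=G/\lambda .
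\]
Consequently $(nG+Z^0(n))/\lambda\le T_0\le B$.
\end{proof}

\section{Conclusion}

We gave a polynomial-time algorithm whose regret on every linear MDP matches the hardest two-point reward problem with known transitions, up to multiplicative and additive terms polynomial in $d$, $H$ and $\log K$. Gap and margin conditions are ways of bounding this one quantity. The guarantee is impossible under linear Bellman completeness and linear $Q^\pi$-realizability. The best multiplicative factor remains open, as does the question of whether the radius $R$ can be reduced to the order of $\sqrt d$. We also do not know the right counterpart for linear mixture MDPs, where transition errors are not linear reward perturbations.

\appendix

\section{Additional Proofs of the Main Results}\label{app:main}

\subsection{Proof of Theorem \ref{thm:two}}

\begin{proof}
Fix $u$ with $|u|\le R$. For a policy $\pi$, let $f_\pm$ be the densities of one observed episode under $M^{\pm u}$. The states and actions have the same law in both models, and the noise is Gaussian, so
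\[
\int\sqrt{f_+f_-}=\EE_\pi\exp\Big(-\frac12\sum_h\la\phi_h,u_h\ra^2\Big).
\]
For $x\ge0$ we have $\frac13\min\{1,x\}\le1-\mathrm e^{-x/2}\le\min\{1,x\}$. Therefore
\begin{equation}\label{eq:hell}
\frac{\cI_u(\pi)}{3H}\le1-\int\sqrt{f_+f_-}\le\cI_u(\pi).
\end{equation}

\noindent\emph{Lower bound.}
Let $\ell$ be the infimum over $\pi$ in the definition of $C_K(M)$, for this $u$. Draw the sign of $u$ uniformly and run any algorithm. Let $p_k$ be the posterior probability of the plus sign, given the first $k-1$ episodes and the internal randomness of the algorithm. Put $v_k=p_k(1-p_k)$. By \eqref{eq:sum}, the conditional expected regret in episode $k$ is
\[
p_k\Delta_u(\pi_k)+(1-p_k)\Delta_{-u}(\pi_k)\ge v_k\big(\omega(u)+2\Delta(\pi_k)\big)\ge\ell\,v_k\big(1/K+\cI_u(\pi_k)\big).
\]
By Bayes' rule, the conditional mean of $(p_{k+1}-p_k)^2$ equals
\[
v_k^2\int\frac{(f_+-f_-)^2}{p_kf_++(1-p_k)f_-}\le v_k\int\frac{(f_+-f_-)^2}{f_++f_-}\le2v_k\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le4v_k\cI_u(\pi_k),
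\]
where $f_\pm$ correspond to $\pi_k$ and the last step is \eqref{eq:hell}. Since $p_k$ is a martingale, $\EE v_k-\EE v_{k+1}=\EE(p_{k+1}-p_k)^2$. In particular $\EE v_k$ is non-increasing, and
\[
\frac14=v_1\le\EE v_{K+1}+4\sum_{k=1}^K\EE\big[v_k\cI_u(\pi_k)\big]\le4\sum_{k=1}^K\EE\big[v_k\big(1/K+\cI_u(\pi_k)\big)\big].
\]
The average of the two expected regrets is thus at least $\ell/16$.

\medskip\noindent\emph{Upper bound.}
Fix $\pi$, and let $n=\min\{K,\lceil3H\iota/\cI_u(\pi)\rceil\}$, with $n=K$ if $\cI_u(\pi)=0$. Since $\cI_u(\pi)\le H$, we have $n\le8H\iota/(1/K+\cI_u(\pi))$. Play $\pi$ for $n$ episodes, and then play an optimal policy of the model with the larger likelihood. By \eqref{eq:sum}, the first part costs at most $n(\omega(u)+2\Delta(\pi))$ in either model. If $n<K$, the wrong model is selected with probability at most $(\int\sqrt{f_+f_-})^n\le\mathrm e^{-\iota}\le1/K$. A wrong choice costs at most $H(1+2R)\le3HR$ per episode. Take the infimum over $\pi$ and the supremum over $u$.
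\end{proof}

\subsection{Proof of Proposition \ref{prop:rates}}

\begin{proof}
Fix $u\ne0$ with $|u|\le R$. The numerator and denominator in Definition~\ref{def:C} are both affine under mixing of policies. The infimum over policies is therefore at most the ratio of any mixture.

Let $\pi^\pm$ be greedy with respect to the optimal action-value function of $M^{\pm u}$. Actions with equal features have equal rewards and transitions. We may thus assume that $\pi^\pm$ agrees with $\pi^*$ whenever their actions have the same feature. Set
\[
A=\Phi_u(\pi^+)-\Phi_u(\pi^-)=\omega(u)+\Delta(\pi^+)+\Delta(\pi^-).
\]
Couple a trajectory of $\pi^\pm$ with one of $\pi^*$ so that they coincide until their actions first differ. Let $E_\pm$ be the event that the actions ever differ. Only $E_\pm$ contributes to $\Phi_u(\pi^\pm)-\Phi_u(\pi^*)$.

\medskip\noindent(a) At the first difference, either the trajectory of $\pi^*$ is in the event defining $p(\gamma)$, or $\pi^\pm$ incurs a gap of at least $\gamma$. Hence
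\[
\Pr(E_\pm)\le p(\gamma)+\Delta(\pi^\pm)/\gamma\le\bar p,\qquad\text{where }\bar p=p(\gamma)+A/\gamma .
\]
For $|x|\le R$ we have $|x|\le\min\{1,|x|\}+R\min\{1,x^2\}$. By the Cauchy--Schwarz inequality, either trajectory of a coupled pair, with policy $\pi$, satisfies
\[
\EE\Big[\mathbf 1_{E_\pm}\sum_h|\la\phi_h,u_h\ra|\Big]\le\sqrt{\bar pH\,\cI_u(\pi)}+R\,\cI_u(\pi).
\]
Let $\bar\cI$ be the average of $\cI_u$ over the four policies $\pi^+,\pi^*,\pi^-,\pi^*$. Adding the four bounds gives
\[
A\le4\sqrt{\bar pH\bar\cI}+4R\bar\cI\le4\sqrt{p(\gamma)H\bar\cI}+\frac A2+\frac{8H\bar\cI}\gamma+4R\bar\cI .
\]
Since $2\sqrt{\bar\cI}\le\sqrt K(1/K+\bar\cI)$, it follows that
\[
A\le\big(4\sqrt{HKp(\gamma)}+16H/\gamma+8R\big)\big(1/K+\bar\cI\big).
\]
The uniform mixture of the four policies has numerator $\omega(u)+(\Delta(\pi^+)+\Delta(\pi^-))/2\le A$. This proves (a).

\medskip
For the other parts let $t=|u|$, so that $\omega(u)\le2Ht$. For $|x|\le t$ we have $\min\{1,x^2\}\ge x^2/\max\{1,t^2\}$. Thus a mixture with $\EE[\phi_h\phi_h^\top]\succeq\kappa\Ib$ for all $h$ has information at least $\kappa\min\{1,t^2\}$. Note that $\kappa\le1$.

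\medskip\noindent(b) Use $\pi^*$. If $t>1$, its ratio is at most $2HR/\kappa$. Suppose $t\le1$. The optimal action-value functions of $M^{\pm u}$ are within $Ht$ of $Q^*$, so $\pi^\pm$ only takes actions with gap at most $2Ht$. Hence $\Pr(E_\pm)\le p(3Ht)$, and
\[
\omega(u)\le A\le4Ht\,p(3Ht)\le12c_0H^2t^{1+\alpha}.
\]
By the weighted AM--GM inequality, $1/K+\kappa t^2\ge\kappa K^{-(1-\alpha)/2}t^{1+\alpha}$. This proves (b).

\medskip\noindent(c) If $t\le\tau$, then $\omega(u)=0$ and $\pi^*$ has ratio zero. Otherwise use the given mixture. Its ratio is at most $(2Ht+2H)/(\kappa\min\{1,t^2\})\le4H\max\{\tau^{-2},R\}/\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}

\begin{proof}
Let $\varepsilon=\sqrt{D/K}$ and $t_0=1/(4\sqrt D)$. The MDP $M_t$ has one state and four actions, with
\[
\phi=(1,x,z)/\sqrt3,\qquad(x,z)\in\{(0,\varepsilon),(0,-\varepsilon),(1,0),(1,1)\},\qquad r=\tfrac34-\tfrac x2+tz .
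\]
Assumption~\ref{asm:linear} holds for $|t|\le1/4$. In $M_0$ we have $\gap_{\min}=1/2$, so the algorithm plays the last two actions at most $4D$ times in expectation. The Kullback--Leibler divergence from the law of the interaction under $M_0$ to that under $M_{\pm t_0}$ is therefore at most $t_0^2(4D+K\varepsilon^2)/2=5/32$. By Pinsker's inequality, the total variation distance is below $0.28$.

Let $n_1$ be the number of plays of the first action. The regret is at least $2\varepsilon t_0(K-n_1)$ in $M_{t_0}$, and at least $2\varepsilon t_0n_1$ in $M_{-t_0}$. The two expected regrets sum to at least $2\varepsilon t_0K(1-0.56)=0.22\sqrt K$, so one of them exceeds $\sqrt K/10$.

In $M_{\pm t_0}$ the optimal action stays optimal for $|u|\le t_0/2$. Indeed, the coefficient of $z$ keeps its sign, and the last two actions have gap at least $1/4\ge2|u|$. The vectors $(1,0,0)$, $(1,1,0)$ and $(1,1,1)$ form a basis, so the uniform mixture of the four actions has $\EE[\phi\phi^\top]\succeq\kappa\Ib$ for an absolute constant $\kappa>0$. Proposition~\ref{prop:rates}(c) now gives $C_K(M_{\pm t_0})\le c(D+R)$.
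\end{proof}

\subsection{Proof of Theorem \ref{thm:bc}}

\begin{proof}
Let $\mathcal A=\{-1,1\}$ and $\varepsilon=1/(2\sqrt K)$. The MDP $M_{z,t}$ is indexed by a word $z\in\mathcal A^{H-1}$ and by $t=\pm1/2$. At step $h<H$ the state is the list of earlier actions, and the mean reward is zero. The state at step $H$ is $s_{\mathrm{dec}}$ with probability $1/2$. Otherwise it is $s_0$ if $(a_1,\dots,a_{H-1})\ne z$, and it is uniform on $\{s_+,s_-\}$ if $(a_1,\dots,a_{H-1})=z$. The features are $\phi=(1,x)/\sqrt2$, where
\[
x(s_{\mathrm{dec}},a)=a\varepsilon,\qquad x(s_\pm,a)=\pm1,\qquad x=0\ \text{elsewhere}.
\]
The last mean reward is $r_H=1/2+tx$.

The features of $s_+$ and $s_-$ do not depend on the action, and their average is the feature of $s_0$. So at each step $h<H$, every Bellman backup of a linear function and every $Q_h^\pi$ is constant, and hence linear. Both structural conditions hold.

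Write $u_H=(u',u'')$. The value of a policy in $M_{z,t}^u$ depends only on its action at $s_{\mathrm{dec}}$, and
\[
\omega(u)=\varepsilon\big[|u''|/\sqrt2-1/2\big]_+\le\varepsilon R .
\]
Let $\pi$ play $z$ and then act optimally, so that $\Delta(\pi)=0$. If $\omega(u)>0$, then one of $|u'\pm u''|/\sqrt2$ exceeds $1/2$, and $\cI_u(\pi)\ge1/16$. Thus $C_K(M_{z,t})\le16\varepsilon R\le8R$.

Fix an algorithm. For $t\in\{0,\pm1/2\}$, let $P_t$ be the law of its interaction with the variant in which every word leads to $s_0$ instead of $s_\pm$. Some word $z$ is played with $P_0$-probability at most $K/2^{H-1}\le1/8$. The divergence from $P_0$ to $P_{\pm1/2}$ is $K\varepsilon^2/16=1/64$, so their total variation distance is below $0.09$. The interaction with $M_{z,t}$ can be coupled with $P_t$ until $z$ is played. Its law is therefore within $0.09+(1/8+0.09)<0.31$ of $P_0$.

Every policy has regret $\varepsilon/2$ in one of $M_{z,1/2}$ and $M_{z,-1/2}$. The two expected regrets thus sum to at least $(K\varepsilon/2)(1-0.62)=0.095\sqrt K$, and one of them exceeds $\sqrt K/25$.
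\end{proof}

\section{Proof of Lemmas in Section \ref{sec:proof}}

\subsection{Proof of Lemma \ref{lem:perturb}}

\begin{proof}
Let $\mathcal V$ be the class of functions $s\mapsto\max_a\clip_{2l}\la\phi(s,a),w\ra$ with $l\in\{0,\dots,H\}$ and $\|w\|_2\le R$. It has a $1/K$-net of size at most $(H+1)(1+2RK)^d$. For fixed $V\in\mathcal V$, the variable
\[
\xi_h^i(V)=y_h^i+V(s_{h+1}^i)-\la\phi_h^i,\theta_h+\mu_hV\ra
\]
is conditionally centered and $3H$-sub-Gaussian. Apply Lemma~\ref{lem:self} to each $h$ and each element of the net. Moving to the nearest element changes $\|\sum_i\phi_h^i\xi_h^i(V)\|_{\Lambda_h^{-1}}$ by at most $2$. So with probability at least $1-\delta/3$, in every epoch and for all $h$ and $V\in\mathcal V$,
\[
\Big\|\sum_i\phi_h^i\xi_h^i(V)\Big\|_{\Lambda_h^{-1}}\le cH\sqrt{d(\iota+\log R)}.
\]
With $V=V_{h+1}^m$, the definition of $w_h^m$ gives
\[
u_h^m-\frac R6\Lambda_h^{-1/2}e_h^m=\Lambda_h^{-1}\Big(\sum_i\phi_h^i\xi_h^i(V)-\theta_h-\mu_hV\Big),
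\]
and $\|\theta_h+\mu_hV\|_2\le3H\sqrt d$. If $V_{h+1}^m\in\mathcal V$ and $c_1$ is sufficiently large, then
\begin{equation}\label{eq:block}
\Big\|\Lambda_h^{1/2}u_h^m-\frac R6e_h^m\Big\|_2\le\frac{c_1H\sqrt{d\iota}}{12}=\frac R{12H\sqrt d}.
\end{equation}
This implies $\|u_h^m\|_{\Lambda_h}\le R/4$ and $\|w_h^m\|_2\le3H\sqrt d+R/4\le R$, so $V_h^m\in\mathcal V$. Backward induction from $V_{H+1}^m=0$ proves \eqref{eq:block} and (a) for all $h$ and $m$.

For (b), let $\bar u^m\in\RR^{dH}$ have blocks $\Lambda_h^{1/2}u_h^m$. By \eqref{eq:block}, $\|\bar u^0+\bar u^m-\frac R6e^m\|_1\le R/6$. Given $x\in\RR^{dH}$, choose $m\ge1$ with $\la x,e^m\ra=\|x\|_\infty$. Then $\la x,\bar u^0+\bar u^m\ra\ge0$. No hyperplane strictly separates the origin from the points $\bar u^0+\bar u^m$, $m\ge1$, so the origin lies in their convex hull. Multiplying block $h$ by $\Lambda_h^{-1/2}$ proves (b).

For (c), let $r_h^m=Q_h^m-\PP_hV_{h+1}^m$ and $J^m(\pi)=\EE_\pi\sum_hr_h^m(s_h,a_h)$. Telescoping gives $\Delta^m(\pi)=\EE_{s\sim\nu}V_1^m(s)-J^m(\pi)$. Since $\Delta^m(\pi^m)=0$, this proves the identity. Next,
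\[
\la\phi,w_h^m\ra=r_h+\PP_hV_{h+1}^m+\la\phi,u_h^m\ra,\qquad|r_h+\PP_hV_{h+1}^m|\le2(H-h+1)-1 .
\]
Clipping is therefore active only where $|\la\phi,u_h^m\ra|>1$. At such a pair, (a) shows that $b_h=1$, and clipping changes the value by at most $|\la\phi,u_h^m\ra|\le R/4\le\lambda/4$. Hence $|r_h^m-r_h-\la\phi,u_h^m\ra|\le\lambda b_h/4$ everywhere. Taking expectations under $\pi$ proves (c).
\end{proof}

\subsection{Proof of Lemma \ref{lem:conc}}

\begin{proof}
Condition on the history at the start of an epoch and fix $m$. The sum $\sum_hg_h^m(s_h^k,a_h^k)$ lies in $[0,4H^2]$ and has conditional mean $\Delta^m(\pi_k)$. Its conditional variance is thus at most $4H^2\Delta^m(\pi_k)$. Apply Lemma~\ref{lem:freedman} with $\eta=1/(8H^2)$ and $\delta'=\delta/(6K(2dH+1))$. Since $\log(1/\delta')\le3\iota$, we obtain for all $n$
\[
|Z^m(n)-\bar Z^m(n)|\le\bar Z^m(n)/2+24H^2\iota .
\]
Both claims follow from $48H^2\iota\le\lambda B$ and a union bound over $m$ and the epochs.
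\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Freedman-type inequality; see \citealp{beygelzimer2011}]\label{lem:freedman}
Let $X_i$ be martingale differences for a filtration $(\mathcal F_i)$, with $|X_i|\le L$, and fix $\eta\in(0,1/L]$. With probability at least $1-2\delta'$, for all $n$,
\[
\Big|\sum_{i\le n}X_i\Big|\le\eta\sum_{i\le n}\EE[X_i^2|\mathcal F_{i-1}]+\frac{\log(1/\delta')}\eta .
\]
\end{lemma}

This time-uniform form follows from Ville's inequality, because $\mathrm e^x\le1+x+x^2$ on $[-1,1]$ makes $\exp(\pm\eta\sum_{i\le n}X_i-\eta^2\sum_{i\le n}\EE[X_i^2|\mathcal F_{i-1}])$ a supermartingale. When we apply it within an epoch, we set $X_i=0$ after the epoch ends.

\begin{lemma}[\citealp{abbasi2011}, Theorem 1]\label{lem:self}
Let $x_i\in\RR^d$ be $\mathcal F_{i-1}$-measurable with $\|x_i\|_2\le1$. Let $\xi_i$ be $\mathcal F_i$-measurable, conditionally centered and $L$-sub-Gaussian. Put $A_n=\Ib+\sum_{i\le n}x_ix_i^\top$. With probability at least $1-\delta'$, for all $n$,
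\[
\Big\|\sum_{i\le n}x_i\xi_i\Big\|^2_{A_n^{-1}}\le L^2\big(d\log(1+n)+2\log(1/\delta')\big).
\]
\end{lemma}

\end{document}
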